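\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\wtb{\widetilde{b}}
\def\wtt{\widetilde{t}}
\def\wtT{\widetilde{T}}

\begin{document}

\title{Inverse of symmetric, tridiagonal near Toeplitz matrices with weakly diagonally dominant Toeplitz part: a short proof of the norm bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider the matrix $\mathrm{tridiag}(-1,\pm2,-1)$ of order $n>3$ with its first and last diagonal entries replaced by the same real number. For every nonsingular matrix of this kind, Kurmanbek, Erlangga and Amanbek bounded the infinity norm of the inverse by an expression with five cases. We give a short, self-contained proof of their theorem. One lemma shows that the largest absolute rowsum of the inverse occurs in the first row or in a middle row. This determines the norm exactly, and the five bounds follow by substitution and one completed square. The proof also shows that one term of their bound can be omitted.
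\end{abstract}

\section{Introduction}

Central differences with step $h$ turn the equation $-y''=f(y)$, with the same homogeneous Robin condition at both ends of an interval, into a system $\wtT_n\mathbf{y}=h^2f(\mathbf{y})$. If $f$ has Lipschitz constant $L_c$, then the map $\mathbf{y}\mapsto h^2\wtT_n^{-1}f(\mathbf{y})$ is a contraction as soon as $h^2L_c\|\wtT_n^{-1}\|_\infty<1$. One therefore wants to know the norm of the inverse. The matrix in question is the case $b=2$ of the $n\times n$ near Toeplitz matrix
\begin{equation}\label{eq:matrix}
\wtT_n=\begin{bmatrix}
\wtb&-1&&&\\
-1&b&\ddots&&\\
&\ddots&\ddots&\ddots&\\
&&\ddots&b&-1\\
&&&-1&\wtb
\end{bmatrix}.
\end{equation}
Throughout, $n>3$ and $\wtb\in\mathbb{R}$, and we write $\wtT_n^{-1}=[\wtt^{-1}_{i,j}]$.

The entries of such inverses are well understood. The inverse of a nonsingular, irreducible, symmetric tridiagonal matrix is formed from products of two sequences \cite{GK,Meurant}, which can be found from a discrete boundary value problem; see, for example, \cite{EJ}. Tridiagonal Toeplitz matrices with modified corners were inverted by Dow \cite{Dow} and by Yueh and Cheng \cite{YC}, and Tan \cite{Tan} studied rowsums and traces of the inverse. The norm requires more work, because the entries can change sign along a row.

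Kurmanbek, Erlangga and Amanbek bounded $\|\wtT_n^{-1}\|_\infty$ for $|b|>2$ in \cite{KEA1} and for $|b|=2$ in \cite{KEA2}. The main result of the second paper \cite[Theorems 3.4 and 4.3]{KEA2} is an upper bound covering five ranges of $\wtb$. Its proof, the only one we know of, obtains the inverse from the Sherman--Morrison formula and then estimates the absolute rowsums range by range. Two of the ranges take seven subcases between them, in which auxiliary functions of the row index are maximized and compared.

Our objective is to prove the same theorem by one argument for all $\wtb$. For $b=2$, we show in Lemma~\ref{lem:rows} that the absolute sum of any row is either at most that of the first row, or equal to the ordinary rowsum plus a constant that does not depend on the row. This gives the exact norm. The five ranges enter only at the end, when the exact value is compared with the stated bounds.

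The formulas in Lemmas~\ref{lem:inverse} and~\ref{lem:rowsum} appear in \cite{KEA2}; we verify them by the classical Green's function method. Comparing absolute with ordinary rowsums is also an idea of \cite{KEA2}, where it is carried out exactly for $\wtb\le0$ and for rows of constant sign. What we add is the exact correction term for general $\wtb$ and an entrywise comparison with the first row. No result from the literature is used in the proofs.

Section~\ref{sec:prelim} gives the inverse. Section~\ref{sec:plus} proves the theorem for $b=2$, and Section~\ref{sec:minus} transfers it to $b=-2$. Section~\ref{sec:num} contains some examples.

\section{Preliminary results}\label{sec:prelim}

Let $b=2$. If $\wtb=1$, then $\wtT_n$ annihilates $(1,\dots,1)^T$ and is singular. For $\wtb\ne1$ and $0\le j\le n+1$, put
\begin{equation}\label{eq:notation}
\gamma=\frac{2-\wtb}{1-\wtb}=1+\frac1{1-\wtb},\qquad
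u_j=j-\gamma,\qquad v_j=u_{n+1-j},\qquad d=n+1-2\gamma .
\end{equation}
Thus $u_j$ increases with $j$, $v_j$ decreases, and $u_j+v_j=d$. Moreover, $u_0=(2-\wtb)u_1$ and $v_{n+1}=(2-\wtb)v_n$.

If a sequence $x_0,\dots,x_{n+1}$ satisfies the boundary conditions
\begin{equation}\label{eq:bc}
x_0=(2-\wtb)x_1,\qquad x_{n+1}=(2-\wtb)x_n,
\end{equation}
then $\wtT_n$ acts on $\mathbf{x}=(x_1,\dots,x_n)^T$ by
\begin{equation}\label{eq:diff}
(\wtT_n\mathbf{x})_i=(x_i-x_{i-1})-(x_{i+1}-x_i),\qquad 1\le i\le n.
\end{equation}

\begin{lemma}[Inverse]\label{lem:inverse}
Let $b=2$ and $\wtb\ne1$. Then $\wtT_n$ is invertible if and only if $d\ne0$, that is, $\wtb\ne\frac{n-3}{n-1}$. In that case
\begin{equation}\label{eq:inverse}
\wtt^{-1}_{i,j}=\frac{u_{\min(i,j)}\,v_{\max(i,j)}}{d}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j\in\{1,\dots,n\}$. The sequence $x_i=u_{\min(i,j)}v_{\max(i,j)}$ satisfies \eqref{eq:bc}. It has slope $v_j$ to the left of $j$ and slope $-u_j$ to the right of $j$. By \eqref{eq:diff}, $\wtT_n\mathbf{x}=(v_j+u_j)\mathbf{e}_j=d\,\mathbf{e}_j$, where $\mathbf{e}_j$ is the $j$-th unit vector. This proves \eqref{eq:inverse} if $d\neq0$. If $d=0$, the choice $j=1$ gives a null vector $x_i=u_1v_i$, which is nonzero because $u_1\ne0$.
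\end{proof}

\section{The case $b=2$}\label{sec:plus}

In this section, $b=2$ and $\wtT_n$ is invertible. We write
\[
s_i=\sum_{j=1}^n\wtt^{-1}_{i,j},\qquad
r_i=\sum_{j=1}^n\bigl|\wtt^{-1}_{i,j}\bigr|,\qquad
m=\Bigl\lfloor\frac{n+1}2\Bigr\rfloor .
\]
Reversing the order of both rows and columns leaves $\wtT_n$ unchanged. Hence $r_i=r_{n+1-i}$, and $\|\wtT_n^{-1}\|_\infty=\max_{1\le i\le m}r_i$.

\subsection{Rowsums of the inverse}

\begin{lemma}[Row Sums]\label{lem:rowsum}
For $1\le i\le n$, we have $s_i=\frac12i(n+1-i)-\frac12n\gamma$. In particular,
\[
s_1\le s_2\le\dots\le s_m\le W:=\frac{(n+1)^2}8-\frac{n\gamma}2 .
\]
\end{lemma}

\begin{proof}
The sequence $x_i=\frac12i(n+1-i)-\frac12n\gamma$ has $x_0=x_{n+1}=\frac n2u_0$ and $x_1=x_n=\frac n2u_1$, so it satisfies \eqref{eq:bc}. By \eqref{eq:diff}, $\wtT_n\mathbf{x}=(1,\dots,1)^T$, and hence $x_i=s_i$.
\end{proof}

The changes of sign in the inverse will be accounted for by the single number
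\begin{equation}\label{eq:Hdef}
H:=\sum_{j=1}^n(|u_j|-u_j)=\sum_{j=1}^n(|v_j|-v_j).
\end{equation}
If $k$ is the number of indices $j\in\{1,\dots,n\}$ with $j<\gamma$, then
\begin{equation}\label{eq:H}
H=2\sum_{j=1}^k(\gamma-j)=k(2\gamma-1-k)=\bigl(\gamma-\tfrac12\bigr)^2-\bigl(\gamma-\tfrac12-k\bigr)^2 .
\end{equation}
The first row of the inverse has entries $u_1v_j/d$, and $\sum_{j=1}^nv_j=nd/2$. Therefore
\begin{equation}\label{eq:r1}
r_1=F(H),\qquad\text{where}\quad F(t):=\frac{|\gamma-1|}{|d|}\Bigl(\frac{nd}2+t\Bigr).
\end{equation}
The next lemma deals with all the other rows.

\begin{lemma}[Absolute Row Sums]\label{lem:rows}
Let $1\le i\le m$.
\begin{enumerate}
\item[(i)] If $i\ge\gamma$, then $r_i=s_i+H$.
\item[(ii)] If $i<\gamma$, then $r_i\le r_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\gamma\le i\le\frac{n+1}{2}$, we have $0\le u_i\le v_i$, and so $d>0$. By \eqref{eq:inverse},
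\[
r_i-s_i=\frac{v_i}d\sum_{j=1}^{i}(|u_j|-u_j)+\frac{u_i}d\sum_{j=i+1}^n(|v_j|-v_j).
\]
Both sums equal $H$, because $u_j\ge0$ for $j>i$ and $v_j\ge0$ for $j\le i$. Their coefficients add up to $1$.

(ii) Here $u_i<0$. If $v_i\ge0$, then $|u_j|$ and $|v_j|$ both decrease on $1\le j\le i$. Hence $|u_{\min(i,j)}|\le|u_1|$ and $|v_{\max(i,j)}|\le|v_j|$ for all $1\le j\le n$. So $|\wtt^{-1}_{i,j}|\le|\wtt^{-1}_{1,j}|$ entry by entry, and $r_i\le r_1$.

If $v_i<0$, then $u_{\min(i,j)}$, $v_{\max(i,j)}$ and $d=u_i+v_i$ are all negative. The whole row is then negative, and $r_i=-s_i\le-s_1\le r_1$ by Lemma~\ref{lem:rowsum}.
\end{proof}

\subsection{Norms of the inverse}

\begin{theorem}[Exact Norm]\label{thm:exact}
Let $b=2$ and let $\wtT_n$ be invertible. With $H$ and $F$ as in \eqref{eq:H} and \eqref{eq:r1}, and $s_m=\frac12m(n+1-m)-\frac12n\gamma$,
\[
\|\wtT_n^{-1}\|_\infty=\max\{r_1,r_m\}=
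\begin{cases}
\max\{F(H),\,s_m+H\}&\text{for }\gamma\le m,\\
F(H)&\text{for }\gamma>m.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $1\le i\le m$ and apply Lemmas~\ref{lem:rowsum} and~\ref{lem:rows}. If $i<\gamma$, then $r_i\le r_1=F(H)$. If $i\ge\gamma$, which can happen only when $\gamma\le m$, then $r_i=s_i+H\le s_m+H=r_m$.
\end{proof}

We can now deduce \cite[Theorem 3.4]{KEA2}. The last sentence of the statement is an addition.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $b=2$ and let $\wtT_n$ be invertible. Then
\begin{equation}\label{eq:U}
\|\wtT_n^{-1}\|_\infty\le U:=
\begin{cases}
\frac{(n+1)^2}8-\frac{n\gamma}2&\text{for }\wtb>1,\\[2pt]
\frac{n(\gamma-1)}2&\text{for }\frac{n-2}{n-1}\le\wtb<1,\\[2pt]
\max\{P,Q\}&\text{for }\frac{n-3}{n-1}<\wtb<\frac{n-2}{n-1},\\[2pt]
\max\{-P,R\}&\text{for }0<\wtb<\frac{n-3}{n-1},\\[2pt]
\max\{S,T\}&\text{for }\wtb\le0,
\end{cases}
\end{equation}
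where
\begin{align*}
P&=\frac{n(1-\gamma)}2+\frac{(\gamma-1)^2(\gamma+1)}{2\gamma-n-1},&
Q&=\frac{n(\gamma-1)}2+\frac{\gamma}{2\gamma-n-1}\frac{(n+1)^2}{16}+\frac12,\\
R&=\frac{(n+1)^2}8-\gamma\Bigl(\frac{n+1}2-\gamma\Bigr),&
S&=\frac{(n+1)^2}8+\frac{4-n(2-\wtb)}{2(1-\wtb)},\\
T&=\frac1{1-\wtb}\Bigl(\frac n2+\frac2{(n-1)(1-\wtb)-2}\Bigr).
\end{align*}
In the third range $\|\wtT_n^{-1}\|_\infty<P$, so $Q$ can be omitted.
\end{theorem}

\begin{proof}
Since $1/(1-\wtb)=\gamma-1$ and $(n-1)(1-\wtb)-2=d/(\gamma-1)$, the constants can be written as
\begin{align*}
-P&=\frac{\gamma-1}d\Bigl(\frac{nd}2+\gamma^2-1\Bigr),& R&=W+\gamma^2-\frac\gamma2,\\
T&=\frac{\gamma-1}d\Bigl(\frac{nd}2+2\gamma-2\Bigr),& S&=W+2\gamma-2 .
\end{align*}
The function $F$ is strictly increasing, $s_m\le W$, and \eqref{eq:H} gives
\begin{equation}\label{eq:chain}
H\le\bigl(\gamma-\tfrac12\bigr)^2<\gamma^2-\frac\gamma2<\gamma^2-1\qquad\text{for }\gamma>2 .
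\end{equation}
We now read off Theorem~\ref{thm:exact} in the five ranges, listed in the order of \eqref{eq:U} and expressed in terms of $\gamma$.
\begin{enumerate}
\item $\gamma<1$. Here $H=0$ and $r_1=s_1\le s_m$, so the norm is $s_m\le W$.
\item $\gamma\ge n$. Here $d<0$ and $v_1,\dots,v_n\le0$, so $H=-nd$. The norm is $F(-nd)=n(\gamma-1)/2$.
\item $\frac{n+1}2<\gamma<n$. Here $d<0$, and the norm is $F(H)<F(\gamma^2-1)=P$ by \eqref{eq:chain}.
\item $2<\gamma<\frac{n+1}2$. Here $d>0$, and \eqref{eq:chain} gives $F(H)<F(\gamma^2-1)=-P$ and $s_m+H<R$.
\item $1<\gamma\le2$. Here $d\ge n-3>0$ and $H=2\gamma-2$, so $F(H)=T$ and $s_m+H\le S$.\qedhere
\end{enumerate}
\end{proof}

\section{The case $b=-2$}\label{sec:minus}

This case reduces to the previous one by the standard alternation of signs. The resulting upper bound is \cite[Theorem 4.3]{KEA2}.

\begin{theorem}[Exact Norm and Upper Bound]
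Let $b=-2$. Then $\wtT_n$ is invertible if and only if $\wtb\notin\{-1,-\frac{n-3}{n-1}\}$. In that case, Theorems~\ref{thm:exact} and~\ref{thm:upper} hold for $\|\wtT_n^{-1}\|_\infty$ with $\wtb$ replaced by $-\wtb$ in all formulas and ranges. In particular, $\gamma$ is replaced by $\gamma_+=(2+\wtb)/(1+\wtb)$.
\end{theorem}

\begin{proof}
Let $\wtT_{n,+}$ be the matrix \eqref{eq:matrix} with $2$ and $-\wtb$ in place of $b$ and $\wtb$, and let $D=\mathrm{diag}(1,-1,1,\dots)$. Then $\wtT_n=-D\wtT_{n,+}D$. So one matrix is invertible exactly when the other is, and corresponding entries of the two inverses have the same absolute value.
\end{proof}

\section{Numerical examples}\label{sec:num}

Table~\ref{tab} evaluates Theorems~\ref{thm:exact} and~\ref{thm:upper} for $n=13$, with one value of $\wtb$ from each range. In its third row, $P=85.8$ and $Q=86.7$, so omitting $Q$ can lower the bound.

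\begin{table}[ht]
\centering
\caption{The exact norm and the bound $U$ for $b=2$ and $n=13$. A dash means that $\gamma>m=7$.}
\label{tab}
\begin{tabular}{ccccccc}
\toprule
$\wtb$&$\gamma$&$H$&$F(H)$&$s_m+H$&$\|\wtT_n^{-1}\|_\infty$&$U$\\
\midrule
$2$&0&0&6.5&24.5&24.5&24.5\\
$19/20$&21&364&130&--&130&130\\
$10/11$&12&132&73.7&--&73.7&86.7\\
$4/5$&6&30&107.5&15.5&107.5&120\\
$0$&2&2&6.7&13.5&13.5&13.5\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For $|b|=2$, $n>3$ and every real $\wtb$ for which \eqref{eq:matrix} is invertible, the infinity norm of the inverse is attained in the first row or in a middle row, and it has a closed form. The upper bounds of \cite{KEA2} result from this form by replacing $s_m$ with $W$ and, in two of the five ranges, $H$ with a larger quadratic in $\gamma$.

\end{document}
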